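# Average Case Approximation under Gaussian Measures: When Linear Information Loses the Factor $\ln^{1/2} n$

Claude

*Autonomous unpublished manuscript*

We study the approximation of a centered Gaussian random element of a separable Banach space $F$ from the values of continuous linear functionals. We prove that the minimal average error of $2n$ functionals is at most $C\ln^{1/2}(n+1)$ times the average Kolmogorov $n$-width, where $C$ is an absolute constant. The width can be replaced by the $n$-bit quantization error, by the average distance to any union of $2^n$ subspaces of dimension $n$, or by the radius of any ball of measure at least $e^{-n}$. If $F$ has finite cotype, the logarithmic factor can be replaced by a constant depending on $F$. In every other space it is attained by some Gaussian measure. We obtain a corresponding upper bound for observations with Gaussian noise, comparing affine observations with feedback to arbitrary nonlinear ones.

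## 1. INTRODUCTION AND MAIN RESULT

A basic question of information-based complexity is how well a function can be recovered from $n$ linear observations, compared with how well it can be described by $n$ parameters when it is known completely. We address this question in the average case setting.

Let $F\ne\{0\}$ be a real separable Banach space and let $\mu$ be a centered Gaussian measure on $F$. The $n$th minimal error of linear information is

$$e(\mu;n)=\inf_{L_1,\dots,L_n\in F^*}\ \inf_{\varphi}\int_F\|f-\varphi(L_1(f),\dots,L_n(f))\|\,\mu(df),$$

where $\varphi:\mathbb R^n\to F$ is measurable. The conditional mean is an optimal $\varphi$, so $e(\mu;n)$ is also the average linear width. In particular it is at least the average Kolmogorov width

$$d(\mu;n)=\inf_{\dim V\le n}\int_F\operatorname{dist}(f,V)\,\mu(df).$$

Our starting point is the $r$-fold Wiener measure. Plaskota [19] showed that, for noisy function values as well as for exact ones, the minimal error in $L_\infty$ exceeds that in $L_q$, $q<\infty$, by a factor of order $\ln^{1/2}n$. For exact data the factor persists when all linear functionals are allowed: Maiorov and Wasilkowski [15] obtained $e(\mu;n)\asymp n^{-(r+1/2)}\ln^{1/2}n$ in the uniform norm. On the other hand, Maiorov [14] proved for $r=0$ that $d(\mu;n)\asymp n^{-1/2}$ in the same norm. Here the logarithm is thus a price paid for linear information. We ask whether this price can be higher for other Gaussian measures, and which norms force us to pay it.

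General comparisons of $e(\mu;n)$ with entropy numbers, small ball probabilities, and average widths are due to Pisier [18, Chap. 9], Li and Linde [12], and Creutzig [7]. They rest on $K$-convexity estimates, and some require regular decay of the sequences involved. They lose a factor $\ln n$ in general, and a constant when $F$ is $K$-convex. This leaves a gap between $\ln^{1/2}n$ and $\ln n$. It also gives no constant bound for spaces such as $L_1$ or the trace class. For recent related work, see Ling and Wang [13] on sequence spaces, and Mourtada [17], who describes small ball probabilities through covering numbers and local Gaussian widths.

We compare $e(\mu;\cdot)$ with the quantity

$$\delta(\mu;n)=\inf\big\{\varepsilon>0:\ \mu\{f:\operatorname{dist}(f,V)\le\varepsilon\}\ge e^{-n}\ \text{for some affine subspace }V,\ \dim V\le n\big\}.$$

It requires a good approximation only with exponentially small probability. Markov's inequality gives $\delta(\mu;n)\le2d(\mu;n)$.

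For $2\le q<\infty$, let $c_q(F)\in[1,\infty]$ be the least constant such that

$$\Big(\sum_i\|f_i\|^q\Big)^{1/q}\le c_q(F)\,\mathbb E\Big\|\sum_i\pm f_i\Big\|$$

for all finite families in $F$, with independent uniform signs. The space has *finite cotype* if $c_q(F)<\infty$ for some $q$. Put

$$\kappa_n(F)=\min\Big\{\ln^{1/2}(n+1),\ \inf_{q\ge2}\big(q\ln(2c_q(F))\big)^{1/2}\Big\}.$$

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Main Theorem.** (i) *For every centered Gaussian measure $\mu$ on $F$ and every $n\ge1$,*

$$e(\mu;2n)\le C\,\kappa_n(F)\,\delta(\mu;n).$$

(ii) *If $F$ does not have finite cotype, then for every $n\ge 1$ there is a centered Gaussian measure $\mu$ on $F$ with*

$$e(\mu;2n)\ge c\,\ln^{1/2}(n+1)\,d(\mu;n)>0. \tag{1}$$

*There is also a single such measure for which* (1) *holds for infinitely many $n$.*

Taking the supremum over centered Gaussian measures with $d(\mu;n)>0$, we obtain

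$$\sup_\mu\frac{e(\mu;2n)}{d(\mu;n)}\quad\begin{cases}\text{is bounded in }n,&\text{if }F\text{ has finite cotype},\\ \asymp\ln^{1/2}n,&\text{otherwise}.\end{cases}$$

Hence the two behaviors seen for the Wiener measure are the only two that a Banach space can have. Spaces of finite cotype include $L_q$ for $1\le q<\infty$ and the trace class.

Part (i) also covers quantization and nonlinear widths in the sense of Temlyakov [22].

**Corollary.** (a) *If $\mathcal V$ is a union of at most $2^n$ affine subspaces of dimension at most $n$, for instance a set of $2^n$ points, then*

$$e(\mu;2n)\le C\kappa_n(F)\int_F\operatorname{dist}(f,\mathcal V)\,\mu(df).$$

(b) *If $-\ln\mu\{\|f\|\le\varepsilon\}=O(\varepsilon^{-\alpha}\ln^\beta(1/\varepsilon))$ as $\varepsilon\to0$, where $\alpha>0$ and $\beta\in\mathbb R$, then*

$$e(\mu;n)=O\big(n^{-1/\alpha}\ln^{\beta/\alpha+1/2}n\big).$$

*If $F$ has finite cotype, the term $1/2$ can be omitted.*

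In [12], statement (b) is proved with $1$ in place of $1/2$, and without this term for $K$-convex spaces. The Wiener measure shows that $1/2$ cannot be lowered in general.

Part (i) is proved in Section 2 and part (ii) in Section 3. Section 4 treats noisy observations. All the upper bounds allow arbitrary continuous linear functionals; they are not statements about function values.

The proof builds on several earlier ideas. The variational problem in Theorem 2 is a constrained form of Bobkov's maximal Gaussian measure position [3]. Comparing norms of log-concave and Gaussian vectors through martingales goes back to Eldan and Lehec [8]. Sums of independent martingale embeddings were used by Eldan, Mikulincer, and Zhai [9] for the central limit theorem. Mean norm estimates related to Theorem 1, for isotropic bodies and with logarithms of the ambient dimension, appear in [1, 2]. We do not use those estimates, and our bounds are independent of the ambient dimension.

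## 2. THE UPPER BOUND

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^m$, $g$ for a vector with law $\gamma$, and $|\cdot|$ for the Euclidean norm. Inequalities between symmetric matrices are inequalities of quadratic forms. We use four known results.

**(A)** *Anderson's inequality*, see [4]. If $\nu$ is a centered Gaussian measure and $U$ is closed, convex, and symmetric, then $\nu(U+x)\le\nu(U)$ for all $x$. Hence adding an independent vector to a centered Gaussian vector cannot increase the probability of $U$ or decrease the expected norm.

**(B)** *The correlation inequality* of Royen [20]. If $\nu$ is a centered Gaussian measure on $\mathbb R^m$ and $U,U'$ are closed, convex, and symmetric, then $\nu(U\cap U')\ge\nu(U)\nu(U')$.

**(C)** *The theorem of Cordero-Erausquin, Fradelizi, and Maurey* [6]. For a symmetric convex body $K$, the function $s\mapsto\ln\gamma(e^sK)$ is concave.

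**(D)** *Caffarelli's contraction theorem* [5], see also [10]. For a convex body $K$ there is a $1$-Lipschitz map $T$, the gradient of a convex function, such that $T(g)$ has law $\gamma(\cdot\mid K)$.

In (D), the matrix $\nabla T$ is symmetric and $0\le\nabla T\le I$ almost everywhere. By the Gaussian Poincaré inequality, the covariance $\Sigma$ of $\gamma(\cdot\mid K)$ therefore satisfies

$$\Sigma\le\mathbb E(\nabla T(g))^2\le\mathbb E\nabla T(g)\le I. \tag{2}$$

All martingales below are continuous, $\mathbb R^m$-valued, indexed by $[0,1]$, and start at zero. We write $[M]$ for the matrix of quadratic covariations. The first lemma is known, see [8].

**Lemma 1.** *If $[M]_1\le bI$ almost surely for a constant $b$, then $\mathbb E\,h(M_1)\le\mathbb E\,h(\sqrt b\,g)$ for every convex $h\ge0$.*

*Proof.* Take $g$ independent of $M$ and put $Y=M_1+(bI-[M]_1)^{1/2}g$. For $x\in\mathbb R^m$,

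$$\mathbb Ee^{i\langle x,Y\rangle}=e^{-b|x|^2/2}\,\mathbb E\exp\big(i\langle x,M_1\rangle+\tfrac12\langle[M]_1x,x\rangle\big)=e^{-b|x|^2/2},$$

because the exponential is the terminal value of a bounded martingale. Thus $Y\sim\mathcal N(0,bI)$. Jensen's inequality, applied conditionally on $M$, gives the claim. ∎

Next we need a Chernoff-type bound for matrices that involves no dimension.

**Lemma 2.** *Let $A_1,\dots,A_k$ be independent random symmetric matrices with $0\le A_i\le I$ and $\mathbb EA_i\le p^2I$, where $0<p\le1$. Let $Q=\sum_iA_i$ and $\lambda\ge0$. Then*

$$\mathbb Ee^{\lambda Q}\le(1-p+pe^\lambda)^kI. \tag{3}$$

*If also $\mathbb E\operatorname{tr}A_i\le\tau$ for all $i$, then*

$$\mathbb E\operatorname{tr}(e^{\lambda Q}-I)\le\frac\tau p\,(1-p+pe^\lambda)^k. \tag{4}$$

*Proof.* Consider a product $w=A_{i_1}\cdots A_{i_l}$ with exactly $j$ distinct indices. Apply its factors to a fixed unit vector $x$, from right to left. No factor increases the length. When an index $i$ occurs for the first time, the current vector $v$ is independent of $A_i$, and $A_i^2\le A_i$ gives $\mathbb E|A_iv|^2\le p^2\,\mathbb E|v|^2$. Hence $\mathbb E|wx|^2\le p^{2j}$, and so

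$$\mathbb E\langle wx,x\rangle\le p^j.$$

For the trace, write $w=A_{i_1}w'$. The same argument, started from the matrix $A_{i_1}^{1/2}$, gives $\mathbb E\|w'A_{i_1}^{1/2}\|_{HS}^2\le\tau p^{2(j-1)}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\operatorname{tr}w=\mathbb E\operatorname{tr}\big(A_{i_1}^{1/2}w'A_{i_1}^{1/2}\big)\le\tau p^{j-1}.$$

If $b_1,\dots,b_k$ are independent Bernoulli variables with mean $p$, then $\mathbb E\,b_{i_1}\cdots b_{i_l}=p^j$. Expanding the $l$th power, we obtain for $l\ge1$

$$\mathbb EQ^l\le\mathbb E\Big(\sum_ib_i\Big)^lI,\qquad \mathbb E\operatorname{tr}Q^l\le\frac\tau p\,\mathbb E\Big(\sum_ib_i\Big)^l.$$

Summing the exponential series proves (3) and (4). ∎

The next lemma is where cotype enters. It is a counterpart, for adapted matrix multipliers, of the Maurey–Pisier estimate for independent scalar multipliers [16].

For $\eta>0$, let $\mathcal M(\eta)$ be the class of martingales $M$, on any filtered probability space, such that $[M]_t=\int_0^tA_s\,ds$ with $A$ predictable and

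$$0\le A_s\le I,\qquad\mathbb EA_s\le\eta I\qquad\text{for all }s.$$

**Lemma 3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^m$ with cotype $q$ constant $c_q$. Then every $M\in\mathcal M(\eta)$ satisfies*

$$\mathbb E\|M_1\|\le6c_q\,\eta^{1/(4q)}\,\mathbb E\|g\|.$$

*Proof.* Put $\ell=\mathbb E\|g\|$ and $\theta=1/(4q)\le1/8$, and define

$$a(\eta)=\sup_{M\in\mathcal M(\eta)}\mathbb E\|M_1\|,\qquad\beta=\sup_{\eta>0}\eta^{-\theta}a(\eta).$$

Lemma 1 gives $a(\eta)\le\ell$. Also $\mathbb E|M_1|^2\le m\eta$, so $a(\eta)=O(\sqrt\eta)$ for the fixed norm. Hence $\beta<\infty$.

Fix $\eta$ and write $x=\eta^\theta$. If $x>1/(4c_q)$, then $a(\eta)/x\le4c_q\ell$.

Suppose now that $x\le1/(4c_q)$. Let $k=\lfloor\eta^{-1/4}\rfloor$, so that $k^{1/q}\ge1/(\sqrt2\,x)$. Take independent copies $M^1,\dots,M^k$ of some $M\in\mathcal M(\eta)$. By Jensen's inequality and the definition of cotype, there are deterministic signs such that $S=\sum_i\pm M^i$ satisfies

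$$k^{1/q}\,\mathbb E\|M_1\|\le c_q\,\mathbb E\|S_1\|. \tag{5}$$

We have $d[S]_t=Q_t\,dt$ with $Q_t=\sum_iA^i_t$. Apply (3) with $p=\eta^{1/2}$ and $e^\lambda=\eta^{-1/4}$ to get

$$\mathbb Ee^{\lambda Q_t}\le(1+\eta^{1/4})^kI\le eI.$$

Let $\Pi^0_t$ be the spectral projection of $Q_t$ for $[0,16]$. For $j\ge4$, let $\Pi_t^j$ be the spectral projection for $(2^j,2^{j+1}]$. Since $\Pi_t^j\le e^{-\lambda2^j}e^{\lambda Q_t}$,

$$\mathbb E\Pi^j_t\le e\,\eta^{2^{j-2}}I,\qquad j\ge4.$$

With $S^j=\int\Pi^j\,dS$ we have the finite decomposition $S=S^0+\sum_{j\ge4}S^j$. Lemma 1 gives $\mathbb E\|S^0_1\|\le4\ell$. For $j\ge4$, the density of $[S^j]$ is $Q_t\Pi_t^j\le2^{j+1}\Pi_t^j$. Therefore $2^{-(j+1)/2}S^j\in\mathcal M(e\eta^{2^{j-2}})$. As $x\le1/4$,

$$\mathbb E\|S_1\|\le4\ell+\beta e^\theta\sum_{j\ge4}2^{(j+1)/2}x^{2^{j-2}}\le4\ell+7\beta x^4.$$

Using (5) and $c_qx^4\le1/256$, we obtain

$$a(\eta)/x\le\sqrt2\,c_q(4\ell+7\beta x^4)\le4\sqrt2\,c_q\ell+\beta/25.$$

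The two cases together give $\beta\le4\sqrt2\,c_q\ell+\beta/25$. Since $\beta$ is finite, $\beta\le6c_q\ell$. ∎

We now bound the mean Gaussian norm for a body $K$ such that conditioning on $K$ preserves a fixed part of the variance in every direction.

**Theorem 1.** *Let $K$ be the unit ball of a norm on $\mathbb R^m$ with cotype constants $c_q$. Suppose that the covariance $\Sigma$ of $\gamma(\cdot\mid K)$ satisfies $\Sigma\ge I/3$, and put $\tau=\operatorname{tr}(I-\Sigma)$. Then for every $2\le q<\infty$,*

$$\mathbb E\|g\|\le C\min\big\{\ln^{1/2}(\tau+2),\ (q\ln(2c_q))^{1/2}\big\}.$$

*Proof.* Put $\ell=\mathbb E\|g\|$. Let $T$ be as in (D) and let $W$ be a standard Brownian motion in $\mathbb R^m$. The vector $W_1-T(W_1)$ is centered, so the Clark–Ocone formula gives

$$W_1-T(W_1)=M_1,\qquad M_t=\int_0^tP_s\,dW_s,\qquad P_s=\mathbb E\big(I-\nabla T(W_1)\mid W_s\big).$$

The density of $[M]$ is $A_s=P_s^2$, and $0\le A_s\le P_s\le I$. By (2), $\mathbb EA_s\le I-\Sigma$. Hence

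$$\mathbb EA_s\le(5/6)^2I,\qquad\mathbb E\operatorname{tr}A_s\le\tau.$$

Take $k$ independent copies $(W^i,M^i)$ and put $S=\sum_iM^i$. Since $\|T(W_1^i)\|\le1$,

$$\sqrt k\,\ell=\mathbb E\Big\|\sum_iW^i_1\Big\|\le k+\mathbb E\|S_1\|.$$

It follows that $\ell\le40\sqrt k$ for every $k$ such that

$$\mathbb E\|S_1\|\le\big(\sqrt{0.9}+\tfrac1{40}\big)\sqrt k\,\ell. \tag{6}$$

We verify (6) for two choices of $k$. In both we apply Lemma 2 with $p=5/6$ and $\lambda=4/15$. By Hoeffding's lemma,

$$e^{-0.9\lambda k}(1-p+pe^\lambda)^k\le e^{k(-\lambda/15+\lambda^2/8)}\le e^{-k/120}. \tag{7}$$

*First choice: $k=\lceil120\ln(19200(\tau+1))\rceil$.* Let $\Omega$ be the event that the largest eigenvalue of $[S]_1=\sum_i[M^i]_1$ is at least $0.9k$. Apply (4) to the matrices $[M^i]_1$. Together with (7), this gives

$$\mathbb P(\Omega)\le\frac{\mathbb E\operatorname{tr}(e^{\lambda[S]_1}-I)}{e^{0.9\lambda k}-1}\le3\tau e^{-k/120}\le\frac1{6400}.$$

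Let $\rho$ be the first time at which the largest eigenvalue of $[S]_t$ reaches $0.9k$, with $\rho=1$ if there is no such time. Then $S_1=S_\rho$ outside $\Omega$. By Lemma 1 and the standard bound $\mathbb E\|g\|^2\le4\ell^2$,

$$\mathbb E\|S_\rho\|\le\sqrt{0.9k}\,\ell,\qquad\mathbb E\|S_1\|^2\le4k\ell^2.$$

Thus $\mathbb E\|S_1\|\le\sqrt{0.9k}\,\ell+2\sqrt k\,\ell\,\mathbb P(\Omega)^{1/2}$, which gives (6).

*Second choice: $k=\lceil480\,q\ln(240c_q)\rceil$.* Let $Q_t=\sum_iA_t^i$, and let $\Pi_t$ be its spectral projection for $(0.9k,k]$. By (3) and (7), $\mathbb E\Pi_t\le e^{-k/120}I$. Write

$$S=S'+S'',\qquad S'=\int(I-\Pi)\,dS,\qquad S''=\int\Pi\,dS.$$

Then $[S']_1\le0.9kI$ and $k^{-1/2}S''\in\mathcal M(e^{-k/120})$. Lemmas 1 and 3 yield

$$\mathbb E\|S_1\|\le\sqrt{0.9k}\,\ell+6c_qe^{-k/(480q)}\sqrt k\,\ell,$$

which again gives (6). ∎

It remains to bring about the hypothesis of Theorem 1 with few observations. Noisy observations are the natural tool. Every matrix $A\ge I$ is the posterior precision of $g$ after $\operatorname{rank}(A-I)$ linear observations with independent Gaussian noise of suitable variances. These matrices form a convex set, over which we can optimize.

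**Theorem 2.** *Let $u:\mathbb R^m\to F$ be linear and injective, let $n\ge1$, and let $V\subset F$ be a linear subspace with $\dim V\le n$. Suppose that for some $\varepsilon>0$,*

$$\mathbb P\{\operatorname{dist}(ug,V)\le\varepsilon\}\ge e^{-n}.$$

*Then there is a symmetric matrix $A\ge I$ with*

$$\operatorname{rank}(A-I)\le2n\qquad\text{and}\qquad\mathbb E\|uA^{-1/2}g\|\le C\kappa_n(F)\,\varepsilon.$$

*If $V=\{0\}$, then also $\ln\det A\le3n$.*

*Proof.* Let $R=e^8$, $K=\{x:\|ux\|\le2R\varepsilon\}$, and $\gamma_A=\mathcal N(0,A^{-1})$. Choose $A\ge I$ to maximize

$$\Phi(A)=\ln\gamma_A(K)-\tfrac13\ln\det A.$$

A maximizer exists because $\Phi$ is continuous and $\Phi(A)\le-\frac13\ln\det A$. If $V=\{0\}$, then $\Phi(A)\ge\Phi(I)\ge-n$, which proves the last assertion.

Let $\Sigma_A$ be the covariance of $\gamma_A(\cdot\mid K)$. Differentiation gives

$$\nabla\Phi(A)=-\tfrac12G,\qquad G=\Sigma_A-\tfrac13A^{-1}.$$

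Every positive semidefinite direction is admissible, so $G\ge0$. Both directions $\pm(A-I)$ are admissible, so $\operatorname{tr}G(A-I)=0$. Since $G$ and $A-I$ are positive semidefinite, $G(A-I)=0$.

Put $K'=A^{1/2}K$. The covariance of $\gamma(\cdot\mid K')$ is

$$\Sigma=A^{1/2}\Sigma_AA^{1/2}=\tfrac13I+A^{1/2}GA^{1/2}.$$

Thus $\Sigma\ge I/3$, and the eigenvalue $1/3$ has multiplicity at least $\operatorname{rank}(A-I)$. As $\Sigma\le I$ by (2),

$$\tfrac23\operatorname{rank}(A-I)\le\tau:=\operatorname{tr}(I-\Sigma). \tag{8}$$

We now bound $\tau$. The identity

$$\gamma(e^sK')=(2\pi)^{-m/2}e^{ms}\int_{K'}\exp(-e^{2s}|x|^2/2)\,dx$$

shows that $\tau$ is the derivative of $\ln\gamma(e^sK')$ at $s=0$. By (C),

$$\tau\le\frac1{\ln R}\,\ln\frac{\gamma_A(K)}{\gamma_A(K/R)}. \tag{9}$$

The set $U=\{x:\operatorname{dist}(ux,V)\le\varepsilon\}$ is closed, convex, and symmetric. Since $A^{-1}\le I$, (A) gives $\gamma_A(U)\ge e^{-n}$. Hence, by (B),

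$$\gamma_A(K)\le e^n\gamma_A(K\cap U).$$

If $x\in K\cap U$, then $ux$ lies within $\varepsilon$ of the ball of radius $(2R+1)\varepsilon$ in $V$. This ball has an $\varepsilon$-net of at most $(4R+3)^n$ points. So $u(K\cap U)$ is covered by that many balls of radius $2\varepsilon$ in $F$. Applying (A) to the image of $\gamma_A$ under $u$, we get

$$\gamma_A(K\cap U)\le(4R+3)^n\gamma_A(K/R).$$

Substitution in (9) gives

$$\tau\le n\,\frac{1+\ln(4R+3)}{\ln R}\le\frac43\,n.$$

By (8), $\operatorname{rank}(A-I)\le2n$.

Finally, $K'$ is the unit ball of the norm $x\mapsto\|uA^{-1/2}x\|/(2R\varepsilon)$, whose cotype constants are at most those of $F$. Theorem 1 applied to $K'$ gives the required bound. ∎

*Proof of part* (i) *of the Main Theorem.* We may assume that $\mu$ is not a point mass. Let $\varepsilon>\delta(\mu;n)$. By (A), there is a linear subspace $V$ with $\dim V\le n$ and $\mu\{\operatorname{dist}(f,V)\le\varepsilon\}\ge e^{-n}$.

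We use the series representation $f=\sum_jg_j(f)h_j$, see [4]. Here the $g_j\in F^*$ are independent standard normal variables under $\mu$, the $h_j\in F$ are linearly independent, and the series is finite or converges in $L_1(\mu;F)$. Write its $m$th partial sum as $ug$, where $g=(g_1,\dots,g_m)$. The remainder is independent of $ug$, so by (A) the hypothesis of Theorem 2 holds.

Let $A$ be the resulting matrix, and let $P$ be the orthogonal projection onto $\ker(A-I)$. Then $P\le A^{-1}$. The vector $(I-P)g$ is determined by at most $2n$ continuous linear functionals of $f$. The approximation $u(I-P)g$ gives

$$e(\mu;2n)\le\mathbb E\|uPg\|+\mathbb E\|f-ug\|\le\mathbb E\|uA^{-1/2}g\|+\mathbb E\|f-ug\|.$$

The first term on the right is at most $C\kappa_n(F)\varepsilon$ for every $m$. Let $m$ tend to infinity, or to the length of the series, and then let $\varepsilon\downarrow\delta(\mu;n)$. ∎

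*Proof of the Corollary.* (a) Let $D$ be any number larger than the integral. Then $\operatorname{dist}(f,\mathcal V)\le4D$ with probability at least $3/4$. So one of the subspaces is within $4D$ of $f$ with probability at least $\frac34\,2^{-n}\ge e^{-n}$. Thus $\delta(\mu;n)\le4D$.

(b) Taking $V=\{0\}$ gives $\delta(\mu;n)=O(n^{-1/\alpha}\ln^{\beta/\alpha}n)$.

In both cases we conclude by part (i). ∎

*Remark 1.* The approximation constructed above is linear, so its error is a centered Gaussian vector. By the equivalence of Gaussian moments, part (i) also holds for the $p$th mean error, $1\le p<\infty$, with an additional factor $C\sqrt p$.

## 3. THE LOWER BOUND

We first consider the finite dimensional maximum norm. The estimates are standard.

**Lemma 4.** *Let $m=4n$.*

(a) *There is a subspace $Y\subset\mathbb R^m$ with $\dim Y\le n/2$ and $\mathbb E\operatorname{dist}_\infty(g,Y)\le C$.*

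(b) *Every orthogonal projection $P$ of rank at least $2n$ satisfies $\mathbb E\|Pg\|_\infty\ge c\ln^{1/2}(n+1)$.*

*Proof.* Kashin's theorem [11] provides a subspace $Y$ with $\dim Y\le n/2$ and $\operatorname{dist}_\infty(x,Y)\le C|x|/\sqrt n$ for all $x\in\mathbb R^m$. This proves (a).

For (b), let $v_1,\dots,v_m$ be the columns of $P$. Choose a maximal $1/2$-separated subset of them, with $j$ elements, and let $Z$ be its span. Then

$$2n-j\le\operatorname{rank}P-\dim Z=\sum_{i=1}^m\operatorname{dist}_2(v_i,Z)^2\le m/4=n.$$

Hence $j\ge n$, and Sudakov's minoration gives $\mathbb E\max_i|\langle g,v_i\rangle|\ge c\ln^{1/2}n$. Moreover $|v_i|^2\ge1/2$ for some $i$, which covers $n=1$. ∎

*Proof of part* (ii) *of the Main Theorem.* Since $F$ does not have finite cotype, the Maurey–Pisier theorem [16] gives, for every $n$, a linear map $u_n:\mathbb R^{4n}\to F$ with

$$\|x\|_\infty\le\|u_nx\|\le2\|x\|_\infty.$$

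Let $\mu_n$ be the law of $u_ng$. By Lemma 4(a), $d(\mu_n;n)\le C$.

Conditionally on $2n$ linear observations, $g$ is distributed as a translate of $Pg$, where $P$ is an orthogonal projection of rank at least $2n$. By (A) and Lemma 4(b),

$$e(\mu_n;2n)\ge c\ln^{1/2}(n+1).$$

Part (i) now shows that $d(\mu_n;n)>0$. This proves (1).

To obtain a single measure, choose integers $n_j\ge1$ with $n_j\ge8\sum_{i<j}n_i$. Let $f_j$ be independent with laws $\mu_{n_j}$. Choose $a_j>0$ decreasing so fast that $\sum_{i>j}a_i\mathbb E\|f_i\|\le a_j$ for all $j$. Let $\mu$ be the law of $\sum_ja_jf_j$.

The ranges of $u_{n_i}$, $i<j$, together with the image under $u_{n_j}$ of the subspace in Lemma 4(a), span a space of dimension at most $n_j$. Hence $d(\mu;n_j)\le Ca_j$. On the other hand, revealing all $f_i$ with $i\ne j$ cannot increase the minimal error, so

$$e(\mu;2n_j)\ge a_j\,e(\mu_{n_j};2n_j)\ge c\,a_j\ln^{1/2}(n_j+1).$$

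Thus (1) holds for every $n=n_j$. ∎

*Remark 2.* The Main Theorem characterizes finite cotype. A separable Banach space has finite cotype if and only if $e(\mu;2n)=O(d(\mu;n))$ for each centered Gaussian measure $\mu$ on it.

## 4. NOISY OBSERVATIONS AND NONLINEAR INFORMATION

Suppose now that we observe

$$y_i=L_i(f;y_1,\dots,y_{i-1})+x_i,\qquad1\le i\le n,$$

where the $x_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of $f$. To prevent the noise from being removed by scaling, we require $\mathbb EL_i^2\le1$.

Let $e^{\rm gen}(\mu,\sigma;n)$ be the minimal average error of at most $n$ such observations when the $L_i$ are arbitrary measurable functions. Let $e^{\rm aff}(\mu,\sigma;n)$ be the minimal error when each $L_i$ is a continuous linear functional of $f$, fixed in advance, minus a linear function of the previous observations. Clearly $e^{\rm gen}\le e^{\rm aff}$.

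**Theorem 3.** *Let $n\ge1$, $s=\ln(1+\sigma^{-2})$, and $\nu=\lceil ns\rceil+2$. For every centered Gaussian measure $\mu$ on $F$,*

$$e^{\rm aff}\big(\mu,\sigma;\lfloor(4+s)n\rfloor\big)\le C\,\kappa_\nu(F)\,e^{\rm gen}(\mu,\sigma;n).$$

For $\sigma\ge1$, therefore, $5n$ affine observations match any $n$ nonlinear adaptive observations up to the factor $C\ln^{1/2}(2+n/\sigma^2)$. In a space of finite cotype they match them up to a constant.

*Proof.* Consider general observations and an approximation $\varphi$ with average error at most $D$, where $D>0$. Let $h$ denote differential entropy. Since $\mathbb Ey_i^2\le1+\sigma^2$, the mutual information satisfies

$$I(f;y)\le\sum_{i=1}^n\big(h(y_i)-h(x_i)\big)\le ns/2.$$

The event $\|f-\varphi(y)\|\le2D$ has probability at least $1/2$ under the joint law of $(f,y)$. Under the product of the marginals, (A) bounds its probability by $b=\mu\{\|f\|\le2D\}$. The data processing inequality gives

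$$I(f;y)\ge\tfrac12\ln(1/b)-\ln2.$$

Hence $b\ge e^{-\nu}$.

Let $ug$ be a partial sum of the series for $f$, as in Section 2. Theorem 2, with $V=\{0\}$ and $\nu$ in place of $n$, gives a matrix $A\ge I$ with

$$\ln\det A\le3ns+9,\qquad\mathbb E\|uA^{-1/2}g\|\le C\kappa_\nu(F)D.$$

Let $a_j\ge1$ be the eigenvalues of $A$, and let $\xi_j$ be the coordinates of $g$ in a corresponding orthonormal eigenbasis. The $\xi_j$ are continuous linear functionals of $f$, and are independent and standard normal.

We estimate each $\xi_j$ by the classical feedback scheme, see Schalkwijk and Kailath [21]. At each step we observe $\xi_j$ minus its current conditional mean, divided by its conditional standard deviation. This is an admissible affine observation, and it multiplies the conditional variance by $(1+\sigma^{-2})^{-1}=e^{-s}$.

Let $J=\{j:\ln a_j>9\}$. For $j\in J$ we make $n_j=\lceil(\ln a_j-9)/s\rceil$ observations, and for $j\notin J$ we make none. The bound on $\ln\det A$ gives

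$$\sum_{j\in J}(\ln a_j-9)\le3ns,\qquad|J|\le1+ns/3.$$

The total number of observations is therefore at most $3n+1+ns/3\le(4+s)n$.

The resulting conditional covariance of $g$ is diagonal in the chosen basis and is at most $e^9A^{-1}$. By (A), the approximation $u\,\mathbb E(g\mid y)$ has average error at most

$$e^{9/2}\,\mathbb E\|uA^{-1/2}g\|+\mathbb E\|f-ug\|.$$

Passing to the limit along the partial sums, and then letting $D\downarrow e^{\rm gen}(\mu,\sigma;n)$, completes the proof. ∎
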